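# Near-Optimal Pre-observation Lists: An Approximation Scheme for Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-player bandit problem with pre-observations, $M$ players receive disjoint ordered lists of $K$ arms. Each player inspects her list, at a cost, until she finds an arm worth playing. Choosing the lists is NP-hard, and the known learning guarantees are relative to greedy lists, which can lose a constant fraction of the reward. We give a deterministic algorithm that finds $(1-\varepsilon)$-optimal lists in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial, for any number of players. It allows arbitrary finitely supported rewards, arbitrary nonincreasing discounts, and unequal players who form a bounded number of dominance chains. Unless P = NP, there is no fully polynomial scheme, and there is no scheme at all for unrestricted players. As a special case, the approximation ratio for unreliable jobs on arbitrarily many parallel machines improves from $0.8531$ to $1-\varepsilon$. When Bernoulli rewards have unknown means, a distributed version earns $(1-\varepsilon)T\cdot\mathrm{OPT}-O(K/\varepsilon^2)$ in $T$ rounds, with no communication and no dependence on reward gaps.

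## 1 Introduction

Multi-player bandits model users who learn to share a set of resources. In the usual model the target is simple: the players should occupy the $M$ best arms. Zuo, Zhang and Joe-Wong [1] let a player *pre-observe* several arms before playing one, as a radio senses several channels before transmitting. The target then becomes a partition of the arms into ordered lists, and they showed that finding the best one is NP-hard.

### 1.1 Competing with the Best Lists

Because of this hardness, the multi-player regret in [1] is measured against *greedy* policies. These place the best $M$ arms first, the next $M$ arms second, and so on.

Greedy policies can be far from optimal. Take two players, Bernoulli means $(1,\frac12,\frac12,\frac12)$, and a cost $\tau<1/4$ per observation. A greedy policy gives each player two arms. Giving all three uncertain arms to one player earns $(1-3\tau)/8$ more per round. Logarithmic regret against a greedy policy can therefore be linear regret against the optimum.

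We ask **how close to the true optimum efficient players can come**. The main difficulty is that $M$ is part of the input. Schemes for one player guess the shape of her list, and guessing for every player takes exponential time. Letting the players sample lists independently from a linear program loses a constant factor, because they sample the same arms.

### 1.2 Applications

Besides channel sensing, our model contains three known problems.

- **Unreliable jobs** [2]. Job $i$ succeeds with probability $\pi_i$ and then pays $r_i$. A failure blocks its machine. The jobs must be assigned to $M$ machines and sequenced.
- **Cascade advertising** [4]. Ads are placed in several slates of possibly different lengths. A reader continues past each ad with an ad-dependent probability.
- **Weapon-target assignment**, with arbitrary target values and target-independent success probabilities. The hardness proof in [1] uses the case of equal values.

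### 1.3 Our Contributions

Our first contribution is an **efficient polynomial-time approximation scheme for any number of players** (Theorem 4.1). It covers the problem of [1], also with a different cost for each player, and all three applications.

The main tool is a compact linear program that tracks how many lists are still being searched with each probability. In rounding it, the arms make the choices and the lists are assembled afterwards. We show that this requires only a small fraction of extra lists, however long the lists are (Lemma 4.5).

Our second contribution is to show that **both limitations of the scheme are necessary** (Theorem 4.6). Unless P = NP, the running time cannot be polynomial in $1/\varepsilon$, nor in the number of dominance chains.

Our third contribution is a **distributed learning algorithm that competes with the optimal lists** (Theorem 5.1). Its loss relative to $(1-\varepsilon)T\cdot\mathrm{OPT}$ depends on neither the horizon nor the gaps. Against the exact optimum, polynomial-time learners can achieve sublinear regret, but not regret $\mathrm{poly}(K)T^{1-\alpha}$ for any $\alpha>0$ unless NP = RP (Corollary 5.2).

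Section 2 reviews earlier work. Section 3 treats one list, and Sections 4 and 5 treat the centralized and distributed settings. All proofs appear in the Appendix.

## 2 Related Work

Multi-player bandits without pre-observations are surveyed in [16]. Square-root regret is known without communication or collisions [17], and against oblivious adversaries without collision information [18]. The offline problem is trivial in these works. With pre-observations, [1] proves gap-dependent logarithmic regret against greedy policies. Its distributed bound contains a factor $\binom{2M-1}{M}$.

For unreliable jobs with the number of machines in the input, the best published ratio we know is $0.8531$, due to Agnetis and Lidbetter [3]. Kempe and Mahdian [4] give an approximation scheme for a fixed number of slates, and a quasi-polynomial scheme for one slate with position discounts. With identical players, Bernoulli rewards and free observations, our problem is concave load balancing, which has an approximation scheme [5]. Schemes for single-player probing and ordering appear in [6, 7, 8]. For parallel lists of job offers, Epstein and Ma [9] obtain $1-1/e$, even against adaptive policies.

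We borrow several ideas:

- separating likely from unlikely stops [4, 6, 7, 8];
- linear grouping [11], applied to players as it is applied to bins in [12];
- mean-preserving interpolation on a grid, familiar from partially observed control [13];
- independent rounding of a time-indexed program when machines are numerous [10];
- Hellinger bounds for product distributions [14], and assigning ranks through collisions [15].

## 3 Single-player Setting

There are $K$ arms with independent, finitely supported rewards $X_i\ge0$, drawn afresh in each round. A player observes arms in the order of her list. After each observation she plays that arm or leaves it for good. Playing the $k$th observed arm earns $w_k$ times its reward, where $w_1\ge\dots\ge w_K\ge0$. The **basic model** of [1] has Bernoulli rewards and $w_k=1-k\tau$, with $0<K\tau<1$.

By backward induction, threshold rules are optimal. A threshold $\theta$ for arm $i$ defines an **option** $a$, with
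$$\mu_a=\Pr(X_i\ge\theta),\qquad v_a=\mathbb E[X_i\mathbf 1\{X_i\ge\theta\}].$$
Our offline results use only that each arm has an explicit finite set of options with rational $\mu_a\in[0,1]$ and $v_a\ge0$. For example, an unreliable job has the single option $(\mu,v)=(1-\pi_i,\pi_ir_i)$, with $w_k=1$.

A **list** $(a_1,\dots,a_l)$ consists of options of distinct arms. Its value is
$$\sum_{k=1}^l w_k\,v_{a_k}\,\rho_k,\qquad \rho_k=\prod_{j<k}(1-\mu_{a_j}).\tag{1}$$
We call $\rho_k$ the **reach** of entry $k$, and the $k$th summand its **contribution**. Deleting an entry never lowers another entry's contribution.

For a sequence $o$ of distinct arms, let $V(o)$ be the largest value obtainable by deleting some arms and choosing options for the rest. A dynamic program over pairs (place in $o$, position in the list) computes it in polynomial time.

In the constructions and lemmas, $\varepsilon=1/q$ for an integer $q\ge8$, and
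$$\delta=\varepsilon^5,\qquad G=4q^6,\qquad n_0=3q^{24}.$$

**Lemma 3.1.** *If a list is at least as valuable as each of its suffixes, then its entries of reach below $\varepsilon$ contribute at most an $\varepsilon$ fraction of its value.*

We describe a list by fixing a few entries and placing linear constraints on the rest. Fix $k_0\in\{0,G,\dots,(q-1)G\}$. A **late deadline** is a number $k_0+G+u\le K$, where $u=\lceil(1+\varepsilon)^t\rceil$ for an integer $t\ge0$.

A **template** is a sequence $(a_j,g_j,\sigma_j)_{j=1}^J$, with $0\le J\le k_0+G/2$, such that:

- the $a_j$ are options of distinct arms, called **pins**;
- $g_j=j$ for $j\le k_0$, and the remaining $g_j$ are nondecreasing late deadlines;
- $\sigma_j\in\{0,\varepsilon,2\varepsilon,\dots,q\}$.

Put $g_0=0$ and $P_j=\prod_{j'<j}(1-\mu_{a_{j'}})$. Let $R_j$ be $P_je^{-\sigma_j-2\varepsilon}$, rounded down to a rational within a factor $1-\varepsilon$.

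A **free placement** is a triple $p=(a,j,g)$, where $\mu_a\le\delta$ and $g\in[g_{j-1},g_j]$ is a late deadline. It requests that $a$ appear between pins $j-1$ and $j$, at position at most $g$. We also regard pin $j$ as the placement $(a_j,j,g_j)$. In both cases the **profit** is $c_p=w_gv_aR_j$.

A fractional solution $x\ge0$ gives weight one to each pin. For every $j$ and every late deadline $k_0+G+u$, it satisfies
$$\sum_{p\text{ free}:\ j_p\le j}\mu_{a_p}x_p\le\sigma_j,
\qquad
\sum_{p\text{ free}:\ g_p\le k_0+G+u}x_p\le(1-\varepsilon)u.\tag{2}$$

**Lemma 3.2.** *Take a set of placements on distinct arms that contains the pins. Form a list by writing, for $j=1,\dots,J$, the free placements of index $j$ in order of deadline, followed by pin $j$. A member $p=(a,j,g)$ contributes at least $c_p$ if both of the following hold:*

1. *The free members of index at most $j$ have $\sum\mu\le\sigma_j+\varepsilon$.*
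2. *If $g=k_0+G+u$ is late, at most $u+G/2$ free members have deadline at most $g$.*

## 4 Centralized Multi-player Setting

There are now $M$ players. Each has her own discounts and her own options for each arm, and hence her own function $V_m$. As in [1], an **allocation** gives the players lists on disjoint sets of arms. Its value is the sum of the list values, and $\mathrm{OPT}$ is the maximum value.

Player $m$ **dominates** $m'$ if $V_m(o)\ge V_{m'}(o)$ for every $o$. By backward induction, this holds when her discounts are at least those of $m'$ and her rewards stochastically dominate those of $m'$. A **chain** is a sequence of players in which each dominates the next. Identical players form one chain. So do players who differ only in observation cost, only in maximum list length, or only in a priority weight.

**Theorem 4.1.** *Given a partition of the players into $d$ chains and $\varepsilon\in(0,1)$, a deterministic algorithm finds an allocation of value at least $(1-\varepsilon)\mathrm{OPT}$ in time*
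$$2^{\,d\log(2d)\,\mathrm{poly}(1/\varepsilon)}\cdot\mathrm{poly}(|I|),$$
*where $|I|$ is the input length.*

*Moreover, there is an absolute constant $C$ with the following property. If the players form any number of classes of identical players, each of size at least $C\varepsilon^{-24}$, then time $\mathrm{poly}(|I|,1/\varepsilon)$ suffices.*

The basic model and the applications of Section 1.2 all have $d=1$. We now describe the algorithm.

**Grouping the players.** A **class** is a set of at least $n_0$ identical players. A player outside the classes is **solo**.

**Lemma 4.2.** *One can construct $q$ instances, each with at most $dqn_0$ solo players, such that one has optimum at least $(1-\varepsilon)\mathrm{OPT}$. An allocation for any of them converts in polynomial time into an allocation of no smaller value for the original instance.*

**Templates for solo players.** A template has at most $4q^7$ pins, so there are at most $D=4dq^8n_0$ pins in total. Define
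$$\mathcal S=\{0\}\cup\Big(\big\{(1-\varepsilon/(4q^7))^t:t=0,1,\dots\big\}\cap[\varepsilon/2,1]\Big).$$
Fix a solo player and $s\in\mathcal S$. From each arm, take an option of largest $v$ among those with $1-\mu\ge s$, if there is one. Keep the $(q+2)D$ of these with largest $v$, or all of them if there are fewer. The union over $s$ is the player's **shortlist**. We enumerate only templates whose pins are shortlisted.

**A relaxation for each class.** Consider a class of $n$ players. We represent reach by a **label** in $\{0,\delta,\dots,1\}$.

A class placement $p=(a,k,\rho)$, with $k\le K$ and $\rho>0$, puts option $a$ at position $k$ in a list labelled $\rho$. Its **cell** is $(k,\rho)$, and its profit is
$$c_p=w_kv_a(\rho-\varepsilon^2)^+.$$
Let $\rho'$ be the random label obtained by rounding $\rho(1-\mu_a)$ to an adjacent grid point while preserving the mean. Note that $\rho'\le\rho$. For each positive label $\ell$, define
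$$\gamma_\ell(p)=\Pr(\rho'<\ell\le\rho),\qquad
F^x_\ell(k)=\sum_{p:\ k_p<k}\gamma_\ell(p)x_p,$$
and put $F^x_{1+\delta}(k)=n$. Thus $F^x_\ell(k)$ counts the lists whose label has fallen below $\ell$ before position $k$. We require
$$\sum_{p\text{ in cell }(k,\rho)}x_p\le F^x_{\rho+\delta}(k)-F^x_\rho(k)
\qquad(1\le k\le K+1,\ \rho>0).\tag{3}$$
The left side is zero for $k=K+1$. In particular, every $F^x_\ell(k)$ and every cell load is at most $n$.

The **joint program** maximizes $\sum_pc_px_p$ over $x\ge0$. It imposes (2) and unit pin weights for each solo player, and (3) for each class. It also requires the placements of each arm to have total weight at most one.

**Lemma 4.3.** *Let a grouped instance have optimum $\mathrm{OPT}'$. For some $k_0$ and some templates with shortlisted pins, the joint program has value at least $(1-12\varepsilon)\mathrm{OPT}'$.*

**Rounding.** A **test** $(\alpha,b)$ has coefficients $\alpha_p\in[0,1]$ and a tolerance $b>0$. Its **risk** is $\langle\alpha,x\rangle/b^2$. An integral vector $z$ **passes** the test if $|\langle\alpha,z-x\rangle|\le b+1$.

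**Lemma 4.4.** *Let $x$ be feasible, and give each placement a family of tests of total risk at most $\varepsilon$. In deterministic polynomial time, one can choose at most one placement per arm, including all pins, with the following property. The chosen placements whose tests all pass have total profit at least $(1-\varepsilon)\sum_pc_px_p$.*

For a class, the chosen placements are not yet attached to players, and their labels are not true reaches. The next lemma resolves both issues.

**Lemma 4.5.** *Let $x$ satisfy (3) for a class of size $n\ge n_0$, and put $b=\varepsilon^6n$. Let $z$ indicate a set of placements for this class on distinct arms, with*
$$|F^z_\ell(k)-F^x_\ell(k)|\le4b\quad\text{for all }\ell,k.$$
*Call a cell uncrowded if its load under $z$ exceeds its load under $x$ by at most $2b$.*

*One can build at most $(1+17\varepsilon)n$ disjoint lists, in deterministic polynomial time, such that every chosen $(a,k,\rho)$ in an uncrowded cell appears at position at most $k$ with reach at least $\rho-\varepsilon^2$.*

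> **Algorithm 1: Centralized List Approximation (C-LA)**
>
> 1. Construct the grouped instances of Lemma 4.2.
> 2. For each instance, each $k_0$, and each choice of shortlisted templates whose joint program is feasible:
>    - Solve the program and round it by Lemma 4.4, using the tests in Appendix F.
>    - Build the solo lists by Lemma 3.2.
>    - For each class that passes its checkpoint tests, build lists by Lemma 4.5 and keep the $n$ most valuable.
> 3. Convert the best allocation found to the original instance and return it.

The running time cannot be made polynomial in either parameter.

**Theorem 4.6.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) The basic model with identical players has no approximation scheme running in time $\mathrm{poly}(|I|,1/\varepsilon)$.*

*(b) If the Bernoulli means may depend on the player, then some constant ratio below one cannot be attained in polynomial time. This holds even for means in $\{0,\frac12,1\}$.*

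## 5 Distributed Multi-player Setting

We now remove the controller and the knowledge of the distributions. As in [1], players who observe the same arm in the same round see the same reward, and only playing causes collisions.

Rewards lie in $[0,1]$ and take at most $s$ values per arm, so $s=2$ in the basic model. The discounts lie in $[0,1]$, are commonly known, and form $d$ pointwise ordered chains. A player may observe arms without playing any. Let $r(T)$ be the total reward in $T$ rounds.

Players who make the same observations hold the same data. Since C-LA is deterministic, they then compute the same allocation.

> **Algorithm 2: Distributed List Approximation (D-LA), for player $m$**
>
> Repeat:
>
> 1. Spend one round, called a *sweep*, observing all arms and playing none.
> 2. Run C-LA with accuracy $\varepsilon=1/q$ on the arms' empirical distributions from all sweeps so far.
> 3. Follow list $m$, with its thresholds, for $q-1$ rounds.

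**Theorem 5.1.** *Suppose the players know their indices. For every $\varepsilon\in(0,1)$, D-LA with a suitable $q=O(1/\varepsilon)$ causes no collisions and satisfies, for all $T$,*
$$\mathbb E[r(T)]\ge(1-\varepsilon)T\cdot\mathrm{OPT}-O(sK/\varepsilon^2).$$
*Identical players without indices, who know $M$ and detect collisions, achieve the same reward bound with an additional loss of $O(M^2\log(2M/\varepsilon))$.*

The protocol in [1] makes a player play the first available arm she sees. Under that rule, indexed players can replace a sweep by $K$ forfeited rounds in which everyone observes the same single arm. With period $qK$, the same proof gives an additive term $O(K^2/\varepsilon^2)$.

We can also compare with the exact optimum. Put $R(T)=T\cdot\mathrm{OPT}-\mathbb E[r(T)]$.

**Corollary 5.2.** *Consider the basic model with $M\le K$ indexed players and a known horizon $T\ge3$. For an absolute constant $c>0$, D-LA can be run in time polynomial in $T$ and the input length, with*
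$$R(T)=O\big(MT/(\log T)^c+K(\log T)^{2c}\big).$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no learner that chooses disjoint lists in such time has $R(T)\le\mathrm{poly}(K)\,T^{1-\alpha}$ for a fixed $\alpha>0$, even with a controller.*

## 6 Discussion and Conclusion

Although the optimal pre-observation lists are NP-hard to find, any number of players can compute and learn lists that earn any fixed fraction of the optimal reward. The result is theoretical. The exponents of $1/\varepsilon$ are large and unoptimized, and we report no experiments.

Our benchmark is that of [1]: disjoint lists, with rewards independent across rounds. Overlapping lists and arm-dependent observation times are not covered. We also leave open whether an approximation scheme exists when the players share their reward distributions but have arbitrarily many incomparable discount sequences.

# Appendix

## A Proof of Lemmas 3.1 and 3.2

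**Lemma 3.1.** The entries in question form a suffix. Let $\rho<\varepsilon$ be the reach of its first entry, and let $W$ be its value as a list of its own. Since the discounts are nonincreasing, the suffix contributes at most $\rho W$. By hypothesis, $W$ is at most the value of the whole list. ∎

**Lemma 3.2.** Deadlines are nondecreasing along the list. If $g\le k_0$, then $p$ is pin number $g$ and no free placement precedes it. Otherwise its position is at most
$$J+u+G/2\le k_0+G+u=g.$$
In both cases its discount is at least $w_g$.

For $\mu\le\delta$ we have $1-\mu\ge e^{-(1+\delta)\mu}$. Also $\delta(\sigma_j+\varepsilon)\le\varepsilon$. The reach of $p$ is therefore at least
$$P_je^{-(1+\delta)(\sigma_j+\varepsilon)}\ge P_je^{-\sigma_j-2\varepsilon}\ge R_j.\qquad∎$$

## B Proof of Lemma 4.2

Starting from its strongest player, cut each chain into consecutive groups $B_1,B_2,\dots$ of size $n_0$. The last group may be incomplete.

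For $j\in\{1,\dots,q\}$, define instance $j$ as follows in every chain:

- Members of $B_1,\dots,B_{j-1}$ are solo.
- Each complete group $B_t$ with $t\ge j$ becomes a class of $n_0$ copies of its weakest member.
- Any remaining players are idle.

A player dominates the copy that replaces her. The dynamic program for $V_m$ therefore converts allocations without loss.

Fix an optimal allocation. For some $j\le q$, the groups numbered $j$ in all chains together earn at most $\varepsilon\,\mathrm{OPT}$. Discard their lists. For each $t\ge j$, pass the arm sequences of $B_{t+1}$ to the class made from $B_t$. This class exists whenever $B_{t+1}$ is nonempty, and its members dominate every member of $B_{t+1}$. No further value is lost. ∎

## C Proof of Lemma 4.3

Fix an optimal allocation of the grouped instance. In this proof, the contribution of an arm is its original summand in (1), or zero if the arm is unused.

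**Step 1: deletions.** By optimality, Lemma 3.1 applies to every list. Delete all entries of reach below $\varepsilon$.

The windows $(k_0,k_0+G]$ are disjoint for the $q$ choices of $k_0$. Choose one whose positions contribute at most $\varepsilon\,\mathrm{OPT}'$ over all solo lists, and delete those entries. The two deletions remove contributions totalling at most $2\varepsilon\,\mathrm{OPT}'$.

**Step 2: templates.** Fix a solo list. An entry at original position $k\le k_0$ receives deadline $k$. Every other remaining entry receives the largest late deadline not exceeding its original position.

If original position $k_0+G+u'$ is rounded to $k_0+G+u$, then $u'\le(1+\varepsilon)u$. Hence at most $(1+\varepsilon)u$ entries have a late deadline at most $k_0+G+u$.

Scan the remaining entries in order. Pin an entry if any of the following holds:

- its position is at most $k_0$;
- it has $\mu>\delta$;
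- the unpinned entries since the previous pin (or the start) have $\sum\mu\ge\varepsilon$;
- it is the last entry.

The last entry has original reach at least $\varepsilon$, so the earlier entries have $\sum\mu\le\ln q<q$. The number of pins beyond position $k_0$ is thus at most $q^6+q^2+1\le G/2$.

Let $\sigma_j$ be the total $\mu$ of the unpinned entries before pin $j$, rounded up to a multiple of $\varepsilon$. This defines a template, and each unpinned entry defines a free placement. Giving these free placements weight $1-2\varepsilon$ satisfies (2), because $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$.

The unpinned entries of any one index have $\sum\mu\le\varepsilon+\delta\le2\varepsilon$. So every entry of index $j$ is preceded by unpinned entries with $\sum\mu\ge\sigma_j-3\varepsilon$. Its original reach is at most $P_je^{-\sigma_j+3\varepsilon}$. Its profit is therefore at least $(1-\varepsilon)e^{-5\varepsilon}$ times its contribution.

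**Step 3: shortlisting the pins.** Treat the pins one at a time. For the last pin of a list, take $s=0$. Any other pin has $1-\mu\ge\varepsilon$, and we take the largest $s\in\mathcal S$ with $s\le1-\mu$.

If the pin's arm is among those kept for $s$, replace the pin by that arm's kept option.

Otherwise, all $(q+2)D$ kept options have $v$ at least that of the pin. At least $qD$ of their arms are neither original pins nor earlier substitutes. One of these has contribution at most $\mathrm{OPT}'/(qD)$. Delete it from its present place, if it has one, and use its kept option as the pin.

These deletions remove contributions totalling at most $\varepsilon\,\mathrm{OPT}'$, and they preserve (2). No pin's $v$ decreases. Each $P_j$ retains at least a fraction
$$\big(1-\varepsilon/(4q^7)\big)^{4q^7}\ge1-\varepsilon$$
of its value. Each remaining solo entry, or its substitute, thus adds to the objective at least
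$$(1-2\varepsilon)(1-\varepsilon)^2e^{-5\varepsilon}\ge1-8\varepsilon$$
times the entry's contribution.

**Step 4: classes.** Along each remaining list of a class, run the random label process, starting from label $1$. Let $x_{(a,k,\rho)}$ be the probability that the entry $a$ at position $k$ is met with label $\rho>0$. Labels stay fixed after a list ends.

Labels never increase, so $F^x_\ell(k)$ is the expected number of lists with label below $\ell$ just before position $k$. The right side of (3) is then the expected number with label exactly $\rho$. Hence (3) holds.

The rounding preserves means, so the expected label of an entry equals its reach $\rho_k\ge\varepsilon$. The entry adds at least
$$w_kv_a(\rho_k-\varepsilon^2)\ge(1-\varepsilon)w_kv_a\rho_k$$
to the objective, and $w_kv_a\rho_k$ is at least its original contribution.

Each arm has total weight at most one. The objective is at least $(1-8\varepsilon)(1-3\varepsilon)\mathrm{OPT}'\ge(1-12\varepsilon)\mathrm{OPT}'$. ∎

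## D Proof of Lemma 4.4

Let each arm independently choose its placement $p$ with probability $x_p$, and no placement with the remaining probability. Let $Z$ be the indicator vector, and let $i(p)$ be the arm of $p$. For a test $t=(\alpha,b)$ and an arm $i$, put
$$S_{t,i}=\frac1b\sum_{p:\ i(p)\ne i}\alpha_p(Z_p-x_p).$$
This variable has mean zero and is independent of arm $i$'s choice. Its variance is at most $b^{-2}\sum_p\alpha_p^2x_p$, which is at most the risk of $t$.

Let $\mathcal T_p$ be the family of tests of $p$, and define
$$\Psi(Z)=\sum_pc_pZ_p\Big(1-\sum_{t\in\mathcal T_p}S_{t,i(p)}^2\Big).$$
Then $\mathbb E\Psi\ge(1-\varepsilon)\sum_pc_px_p$.

Since $\Psi$ is a cubic polynomial, its conditional expectations can be computed in polynomial time. Fix the arms one at a time, each to an outcome of positive probability that does not decrease the conditional expectation. The resulting $z$ contains all pins and satisfies $\Psi(z)\ge\mathbb E\Psi$.

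A chosen placement adds at most $c_p$ to $\Psi(z)$. It adds a positive amount only if $|S_{t,i(p)}|<1$ for all its tests. Its own arm changes $\langle\alpha,z-x\rangle$ by at most one, so in that case all its tests pass. ∎

## E Proof of Lemma 4.5

**Construction.** Each list is open or closed, and carries a label $\rho$ and a real error $\xi$. We maintain the invariant
$$\text{the reach of the list's next entry is at least }\rho-\xi.\tag{4}$$
Start with $n$ empty open lists of label $1$, and $\lceil12b\rceil$ further empty open lists at each positive label. All errors are zero. For $k=1,\dots,K$, do the following.

1. Assign the chosen placements of each uncrowded cell $(k,\rho)$ to distinct open lists whose label at the start of this step is $\rho$.
2. Process these placements one at a time. Append the option $a$ to its list, and select one of the possible outcomes $\rho'$. Set the label to $\rho'$ and update
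$$\xi\leftarrow(1-\mu_a)\xi+\rho'-\rho(1-\mu_a).$$
If now $\xi>\varepsilon^2$, close the list and open an empty one with label $\rho'$ and error zero.
3. Select an outcome $\rho'$ also for each chosen placement in a crowded cell $(k,\rho)$. These placements are not appended. After selecting all outcomes, go through them in decreasing order of $\rho$. Whenever $\rho'<\rho$, relabel some open list from $\rho$ to $\rho'$, leaving its error unchanged.

Operation 2 preserves (4), because the new value of $\rho-\xi$ is $1-\mu_a$ times the old one. Operation 3 preserves it because it only lowers labels.

Open lists have $\xi\le\varepsilon^2$, and each list receives at most one entry per step. So each appended option has the required position and reach. It remains to select the outcomes, to show that the required lists exist, and to count the lists.

**Selecting outcomes.** Over the placements processed so far, put
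$$\Delta_\ell=\sum_p\big(\mathbf 1\{\rho'_p<\ell\le\rho_p\}-\gamma_\ell(p)\big),
\qquad
\Phi=\sum_{\text{all lists}}\xi^2+\delta^2\sum_\ell\Delta_\ell^2.$$
Closed lists remain in the first sum. We always select the outcome that makes $\Phi$ smallest.

Suppose the outcome of $p$ were drawn at random, with variance $\nu_p$. The first sum would increase in expectation by at most $\nu_p$. At most one of the crossing indicators is random, and its variance is $\nu_p/\delta^2$. So the second term would increase in expectation by $\nu_p$. Our selection therefore increases $\Phi$ by at most $2\nu_p$.

Let $y=\rho(1-\mu_a)$ have grid neighbours $y^-\le y\le y^+\le\rho$. Then
$$\nu_p=(y-y^-)(y^+-y)\le\delta(\rho-y)=\delta^2\sum_\ell\gamma_\ell(p).$$
There are $1/\delta$ positive labels, and $F^z_\ell(K+1)\le n+4b\le2n$. Hence the chosen placements have $\sum_p\nu_p\le2\delta n$. At all times,
$$\Phi\le4\delta n,\qquad|\Delta_\ell|\le2\sqrt{n/\delta}\le b.\tag{5}$$
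The last inequality holds because $n\ge4q^{17}$.

**The required lists exist.** Let $C_\ell(k)$ count the selected outcomes with $\rho'_p<\ell\le\rho_p$ at positions before $k$, and put $C_{1+\delta}(k)=n$. By (5) and the hypothesis,
$$|C_\ell(k)-F^x_\ell(k)|\le5b.$$
A move from $\rho_p$ to $\rho'_p$ changes the number of open lists with label $\rho>0$ by
$$\mathbf 1\{\rho'_p<\rho+\delta\le\rho_p\}-\mathbf 1\{\rho'_p<\rho\le\rho_p\}.$$
Closing and replacing a list does not change this number. So if the first $k-1$ steps have been carried out, the number of open lists with label $\rho$ is
$$N_\rho(k):=\lceil12b\rceil+C_{\rho+\delta}(k)-C_\rho(k)
\ \ge\ 2b+\sum_{p\text{ in cell }(k,\rho)}x_p,\tag{6}$$
where the inequality uses (3). Operation 1 of step $k$ is therefore possible.

Once all outcomes of step $k$ are selected, $N_\rho(k+1)$ is defined. It is nonnegative by the inequality in (6), which does not depend on the relabelling having been done.

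When operation 3 reaches label $\rho$, all moves into that label have been made. The number of lists with label $\rho$ then equals $N_\rho(k+1)$ plus the number of moves still to be made out of it. Those moves are therefore possible. This completes the induction on $k$.

**Counting.** A closed list adds more than $\varepsilon^4$ to $\Phi$. By (5), at most $4\delta n/\varepsilon^4=4\varepsilon n$ lists are closed. The initial extra lists number $\lceil12b\rceil/\delta\le13\varepsilon n$. The total is at most $(1+17\varepsilon)n$. ∎

## F Proof of Theorem 4.1

Let $x$ solve the joint program. We first specify the tests.

**Solo tests.** A placement $(a,j,g)$, free or pinned, has at most two tests. Both involve only free placements of the same player.

The first has coefficients $\mu_{a_p}/\delta$ on those of index at most $j$, and tolerance $q^4/2$. By (2), its mean is at most $q^6$, so its risk is at most $4/q^2\le\varepsilon/2$. If it passes, condition 1 of Lemma 3.2 holds, because $\delta(q^4/2+1)\le\varepsilon$.

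If $g=k_0+G+u$ is late, the second test counts those of deadline at most $g$, with tolerance $\varepsilon u+G/4$. Its risk is at most
$$\frac{u}{(\varepsilon u+G/4)^2}\le\frac1{\varepsilon G}\le\frac\varepsilon2.$$
If it passes, the count is at most $u+G/4+1$, so condition 2 holds.

**Class tests.** For a class of size $n$, every test has tolerance $b=\varepsilon^6n\ge1$. Order the placements of the class by position.

For each positive label $\ell$, the prefix sums of $\gamma_\ell(p)x_p$ rise from zero to at most $n$, in steps of at most one. Choose at most $q^6+1$ prefixes, including the full sequence, so that consecutive chosen sums, starting from zero, differ by at most $b+1$. Each chosen prefix defines a **checkpoint test**, with coefficients $\gamma_\ell(p)$ on that prefix.

A class placement receives all checkpoint tests of its class, and one test that counts its own cell. This is at most $3q^{11}$ tests, each of risk at most $n/b^2=q^{12}/n$. The total risk is at most $3q^{23}/n_0=\varepsilon$.

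Suppose the checkpoint tests pass. Any prefix lies between two consecutive checkpoints, counting the empty prefix as one. Its sums under $z$ and $x$ therefore differ by at most $2(b+1)\le4b$, so Lemma 4.5 applies. A cell whose test passes is uncrowded.

**Value.** By Lemmas 3.2 and 4.5, every chosen placement whose tests pass contributes at least its profit to a constructed list. All lists are disjoint, since each arm is chosen at most once. Keeping the best $n$ lists of a class retains at least a fraction $1/(1+17\varepsilon)$ of their value.

By Lemmas 4.2–4.4, the output has value at least
$$\frac{(1-\varepsilon)^2(1-12\varepsilon)}{1+17\varepsilon}\,\mathrm{OPT}\ge(1-31\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ gives the stated ratio.

**Time.** For each pin there are $D^{O(1)}(1+\ln K)$ choices of option, deadline and $\sigma_j$. Since $(1+\ln K)^D\le D!\,eK$, the number of iterations is at most $2^{O(D\log D)}K$, where $D=12dq^{32}$. Each iteration takes time polynomial in $|I|$ and $q$.

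If all players already belong to classes of size at least $n_0$, neither grouping nor templates are needed. One iteration then suffices, which proves the second statement. ∎

## G Proof of Theorem 4.6

**(a)** We reduce from 3-Partition, which is strongly NP-hard [19]. We are given $K=3M$ integers $b_i\in(B/4,B/2)$ with sum $MB$, where $B$ is polynomial in $M$. We must decide whether they split into $M$ sets of sum $B$.

Put $\lambda=1-1/B$ and $\mu_i=1-\lambda^{b_i}$. These rationals have polynomial length.

First let $\tau=0$. We may then assume that all arms are allocated. If player $m$'s integers sum to $L_m$, the value is $M-\sum_m\lambda^{L_m}$. Equal sums give $W=M-M\lambda^B$. Any other integer vector of sums majorizes $(B+1,B,\dots,B,B-1)$. By convexity, its value is below $W$ by at least
$$\lambda^{B+1}+\lambda^{B-1}-2\lambda^B=\frac{\lambda^{B-1}}{B^2}\ge\frac1{3B^2}.$$

Now take $\tau=1/(10KMB^2)$. This lowers each allocation's value by at most $1/(10B^2)$. On a yes-instance, an allocation within $1/(10B^2)$ of the optimum therefore has value at least $W-1/(5B^2)$. After adding any unused arms, it must be a 3-partition. Accuracy $\varepsilon=1/(10MB^2)$ yields such an allocation.

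**(b)** Petrank [20] proved the following for some constant $c>0$. Consider three-dimensional matching with $n$ elements per side, where each element lies in a bounded number of triples. It is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have size at most $(1-c)n$.

We use a gadget in the style of [21]. We may assume that every element lies in a triple. Create a player for each of the $N=O(n)$ triples $(x,y,z)$, and create the following arms:

- for each $y$ and each $z$, one arm, with mean $1/2$ for the triples containing it;
- for each $x$, $\deg(x)-1$ arms, with mean $1$ for the triples containing $x$.

All other means are zero. First let $\tau=0$. A perfect matching gives value $N-n+3n/4$.

In any allocation, choose for each $x$ a triple containing $x$ that holds no $x$-arm. This player earns $3/4$ if she holds both her $y$-arm and her $z$-arm, and at most $1/2$ otherwise. The chosen players who hold both form a matching. On a no-instance the value is thus at most $N-n+3n/4-cn/4$.

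The relative gap is a positive constant. It remains so for $\tau>0$ when $K\tau$ is a sufficiently small constant. ∎

## H Proof of Theorem 5.1 and Corollary 5.2

**Indexed players.** All players hold the same sweep data and run the same deterministic algorithm. Their lists are therefore disjoint.

Let $p_i$ be the distribution of arm $i$, and let $\hat p_i$ be its empirical distribution after $n$ sweeps. Put
$$h_i^2=\sum_y\Big(\sqrt{p_i(y)}-\sqrt{\hat p_i(y)}\Big)^2,\qquad H^2=\sum_ih_i^2.$$
Summing over the support of $p_i$,
$$\mathbb Eh_i^2\le\sum_y\frac{\mathbb E(\hat p_i(y)-p_i(y))^2}{p_i(y)}\le\frac sn.$$
Hence $\mathbb EH\le\sqrt{sK/n}$.

Fix any disjoint lists and thresholds. Player $m$'s payoff is a function $f_m\in[0,1]$ of the rewards in her set $A_m$ of arms. Let $U_m$ and $\hat U_m$ be its means under the true and empirical product laws $Q$ and $\hat Q$ on $A_m$. Since $\sqrt{U_m}=\|\sqrt{f_mQ}\|_2$,
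$$\Big(\sqrt{U_m}-\sqrt{\hat U_m}\Big)^2
\le\Big\|\sqrt Q-\sqrt{\hat Q}\Big\|_2^2
=2-2\prod_{i\in A_m}\Big(1-\frac{h_i^2}2\Big)
\le\sum_{i\in A_m}h_i^2.$$
The sets $A_m$ are disjoint. By the triangle inequality in $\mathbb R^M$, the total values $U$ and $\hat U$ satisfy
$$\big|\sqrt U-\sqrt{\hat U}\big|\le H$$
for all allocations simultaneously.

Apply this to a true optimum and to the allocation chosen after sweep $n$, whose true value we call $U^{(n)}$. We obtain
$$\sqrt{U^{(n)}}\ge\sqrt{(1-\varepsilon)\mathrm{OPT}}-2H.$$
It follows that $U^{(n)}\ge(1-\varepsilon)\mathrm{OPT}-4H\sqrt{\mathrm{OPT}}$. (If the right side of the display is negative, this bound is trivial.) Therefore
$$\mathbb EU^{(n)}\ge(1-\varepsilon)\mathrm{OPT}-4\sqrt{sK\,\mathrm{OPT}/n}.$$

There are $N=\lceil T/q\rceil\le\varepsilon T+1$ sweeps. Summing over the other rounds gives
$$\mathbb E[r(T)]\ge(T-N)(1-\varepsilon)\mathrm{OPT}-8q\sqrt{sKN\,\mathrm{OPT}}.$$
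The subtracted term is at most $N\,\mathrm{OPT}+16q^2sK$. Since $\mathrm{OPT}\le K$,
$$\mathbb E[r(T)]\ge(1-3\varepsilon)T\,\mathrm{OPT}-18sK/\varepsilon^2.\tag{7}$$

**Players without indices.** Before starting D-LA, all players observe the arms in the order $1,\dots,K$. Call a round *live* if some arm has a positive reward. All players recognize live rounds. To *signal* in such a round, a player plays the first arm with positive reward.

Run $M$ phases, each consisting of $Y=\lceil e\ln(M/\varepsilon)\rceil$ live rounds. In phase $j$, every unindexed player signals independently with probability $1/(M-j+1)$ in each live round. A player who signals without a collision takes index $j$. She then signals throughout the rest of that phase, so nobody else takes the same index, and she is silent in later phases.

If all earlier phases succeeded, each live round produces a winner with probability at least $1/e$ until one is found. The procedure therefore fails with probability at most $Me^{-Y/e}\le\varepsilon$. Its success depends only on the players' private coins.

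Let $p$ be the probability of a live round. Then $\mathrm{OPT}\le Mp$, and the case $p=0$ is trivial. The procedure takes $MY/p$ rounds in expectation, so it forgoes at most $M^2Y$ of the benchmark. Applying (7) to the remaining rounds gives
$$\mathbb E[r(T)]\ge(1-4\varepsilon)T\,\mathrm{OPT}-18sK/\varepsilon^2-M^2Y.$$
Rescaling $\varepsilon$ proves Theorem 5.1. ∎

**Corollary 5.2.** Take $\varepsilon=\Theta((\log T)^{-c})$, with $c$ small enough that $2^{\mathrm{poly}(1/\varepsilon)}=T^{O(1)}$. The upper bound follows from (7) and $\mathrm{OPT}\le M$.

For the lower bound, simulate the supposed learner on the instance of Appendix G(a). For a polynomially large $T$, its expected regret per round is at most $1/(30B^2)$. By Markov's inequality, the allocation in a uniformly random round is within $1/(10B^2)$ of the optimum with probability at least $2/3$. On a yes-instance, such an allocation yields a 3-partition, which can be verified. Hence NP = RP. ∎
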